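\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\CondReg}{\mathrm{CondReg}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Yb}{\overline{Y}}

\title{The price of rate adaptivity over infinitely many\\ contextual bandit algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bibaut, Chambaz and van der Laan combined finitely many black-box contextual bandit algorithms, with known regret rates $n^{1-\beta_j}$, into a master that has, in each fixed environment, the rate of the fastest base algorithm of optimal value. We ask what remains of this guarantee for a countably infinite collection, such as a sieve or a scale of smoothness classes.

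If nothing is known about how the policy classes are nested, a rate-adaptive master exists if and only if each base algorithm has finitely many faster ones, and the smallest possible loss in the regret exponent is $\sup_j \beta_j(\limsup_i\beta_i-\beta_j)_+$. For an arbitrary pattern of inclusions, we determine all the regret exponents that can be guaranteed simultaneously. For example, a nested sequence of $\sqrt T$ learners costs only logarithmic factors, while appending one $T^{2/3}$ learner to it costs a factor $T^{1/18}$.

A single master attains all the upper bounds. The lower bounds apply to every algorithm, black-box or not, in a two-action environment that does not depend on the horizon.
\end{abstract}

\section{Introduction}

A stochastic contextual bandit (CB) problem unfolds in rounds of three steps:
\begin{enumerate}
\item a context $X$ is drawn from a fixed law and shown to the learner,
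\item the learner takes one of $K$ actions,
\item it receives a reward $Y$, and does not see the rewards of the other actions.
\end{enumerate}
A CB algorithm is usually built around a policy class. Small classes are learned quickly, and large classes are more likely to contain a good policy. In model selection, a master allocates rounds among several base algorithms so as to do about as well as the most suitable one.

In batch learning, the collection of models is routinely infinite \citep{bbm1999}. With full-information feedback, an infinite collection is no harder than a finite one as far as rates are concerned, since exponential weights with a prior compete with each of countably many learners at an additive cost of order $\sqrt T$ \citep{cbl2006}. Under bandit feedback, black-box masters come with two kinds of guarantees.

Guarantees of the first kind are uniform over environments. They are offered by CORRAL \citep{agarwal2017,pacchiano2020a}, by the optimistic master of \citet{cutkosky2020}, and by regret balancing \citep{abbasi2020,pacchiano2020b,pacchiano2024}. If an optimal base algorithm has regret $T^{1-x}$ and CORRAL is tuned for a faster rate $T^{1-y}$, its regret is of order
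\begin{equation}\label{eq:phi}
T^{1-y}+T^{1-\Phi(x,y)},\qquad\text{where}\qquad \Phi(x,y):=\frac{x(1-y)}{1-x}.
\end{equation}
Since $\Phi(x,x)=x$ and $\Phi(x,y)<x$ for $y>x$, preparing for a fast rate degrades the slower ones. Trade-offs of this type are unavoidable in the minimax sense \citep{pacchiano2020a,marinov2021,zhu2022}. However, the hard environments of these works are built for a given horizon, and do not tell us how regret grows in one fixed environment.

Guarantees of the second kind have constants that depend on the gaps between the values of the base algorithms. \citet{arora2021} and \citet{cutkosky2020} obtain such bounds when the best base algorithm is unique. The master EnsBFC of \citet{bibaut2020}, which is our starting point, allows ties. It compares the base algorithms at equal internal sample size, and it is \emph{rate-adaptive}: in each fixed environment, it has the rate of the fastest base algorithm of optimal value. For finite collections, then, the trade-off \eqref{eq:phi} disappears in the long run.

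In this article, we ask for which infinite collections it disappears. We show that a fast model constrains the rate available to slower ones only if it belongs to the \emph{tail} of the collection, that is, to what is left after removing finitely many fast models and everything they contain. On the tail, \eqref{eq:phi} is exact, even in a fixed environment. This yields a characterization of rate adaptivity, a formula for its price when it fails, and the full set of attainable exponents. To our knowledge, these are the first results of this kind for infinite collections, and the first proof that \eqref{eq:phi} is tight in a single stochastic environment. (\citet{blanchard2023} prove an asymptotic impossibility result of a different nature, for consistency under adversarial rewards.)

Section \ref{sec:setting} sets up the problem and section \ref{sec:algorithm} describes the master. Section \ref{sec:guarantees} states the main results. Section \ref{sec:hard} presents the environments behind the lower bounds, and section \ref{sec:examples} works out examples. The longer proofs are in the appendix.

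\section{Problem setting}\label{sec:setting}

\subsection{The master and the base algorithms}

We use the protocol of \citet{bibaut2020}, with infinitely many base algorithms $\mathcal{A}(1),\mathcal{A}(2),\dots$. Contexts are i.i.d., and the law of the reward given the context and the action is fixed. These two laws form the environment. At round $t$, the master selects a base algorithm using past data. The selected algorithm acts on the new context and collects the reward $Y(t)$, and it alone is updated.

The internal time $n(j,t)$ is the number of rounds up to $t$ given to $\mathcal{A}(j)$. We write $\pi(j,n)$ and $\widetilde Y(j,n)$ for the policy and the reward of $\mathcal{A}(j)$ at its $n$-th round, and $\Yb(j,n)$ for the average of its first $n$ rewards. As usual, we may generate an independent infinite run of each base algorithm in advance, and let the master uncover these runs one step at a time. These quantities are thus defined for every $n$.

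\subsection{Policies and base algorithm regret}

The value $\V(\pi)$ of a policy is its expected reward, which we suppose lies in $[0,1]$. Algorithm $\mathcal{A}(j)$ proposes policies from a class $\Pi_j$. Let $\V^*_j:=\sup_{\pi\in\Pi_j}\V(\pi)$ and
\[
\CondReg(j,n):=\sum_{s=1}^n\bigl(\V^*_j-\V(\pi(j,s))\bigr).
\]
Each base algorithm has an exponent $\beta_j\in(0,1/2]$.

\begin{assumption}[Concentration]\label{ass:conc}
For each $j$, there are $C_j,\kappa_j>0$ such that, for all $n\ge1$ and $z\ge0$,
\[
P\bigl[\CondReg(j,n)\ge z\,n^{1-\beta_j}\bigr]\le C_j\exp(-z^{\kappa_j}/C_j).
\]
\end{assumption}

\begin{assumption}\label{ass:noise}
For all $j$ and $n$, the variable $\widetilde Y(j,n)-\V(\pi(j,n))$ is $1$-sub-Gaussian given the first $n-1$ rounds of $\mathcal{A}(j)$.
\end{assumption}

Up to a change of variables, these are the two assumptions of \citet{bibaut2020}, with constants that may depend on $j$. The master does not know the constants.

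We record known inclusions between classes by a partial order $\preceq$ on the indices. We suppose that smaller classes are learned at least as fast: $i\preceq j$ implies $\beta_i\ge\beta_j$. The exponents and the order form the \emph{design}. An \emph{instance} of the design consists of an environment, policy classes with $\Pi_i\subseteq\Pi_j$ whenever $i\preceq j$, and base algorithms satisfying assumptions \ref{ass:conc} and \ref{ass:noise}. A master may depend on the design.

\subsection{Master regret and the price of adaptivity}

Let $\V^*:=\sup_j\V^*_j$, and let $\Delta_j:=\V^*-\V^*_j$ be the gap of $j$. We call the members of $\J:=\{j:\Delta_j=0\}$ optimal, and we set $\beta(1):=\sup_{j\in\J}\beta_j$ when $\J\neq\emptyset$. The pseudo-regret of the master is
\[
\Reg(T):=E\Bigl[\sum_{t=1}^T(\V^*-Y(t))\Bigr].
\]
All asymptotic notation refers to $T\to\infty$ in a fixed instance, and $\Ot$ hides powers of $\log T$.

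\begin{definition}[Rate adaptivity]
A master is rate-adaptive on an instance if $\Reg(T)=o(T)$ and $\Reg(T)=\Ot(T^{1-\beta_j})$ for every $j\in\J$. It is rate-adaptive for a design if this holds on all its instances.
\end{definition}

\begin{definition}[Profiles and price]
A profile is a sequence $\gamma=(\gamma_j)$ with $0\le\gamma_j\le\beta_j$. It is attainable if some master satisfies $\Reg(T)\le T^{1-\gamma_j+o(1)}$ on every instance of the design and for every $j\in\J$. The price of the design is the infimum of the $\delta\ge0$ for which the profile $\gamma_j=(\beta_j-\delta)_+$ is attainable.
\end{definition}

\begin{remark}
For a finite collection, the first definition is that of \citet{bibaut2020}, and their theorem implies that the price is zero.
\end{remark}

\section{Algorithm description}\label{sec:algorithm}

The master takes a profile $\gamma$ and a schedule $(J_t)$, which is any nondecreasing unbounded integer sequence with $1\le J_t\le1+\log t$. At round $t$, it uses only the first $J_t$ base algorithms. Set
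\[
\varepsilon_t:=\frac1{1+\log t},\qquad m_t:=\lceil t^{1/3}\rceil,\qquad w_t:=\sqrt{8\log(2t)}.
\]

Like EnsBFC, the master compares the base algorithms at a common internal time, here $m_t$. It cannot simply follow the fastest one that passes this comparison, because an infinite collection may keep supplying fast algorithms whose gaps are too small to be detected yet. So it uses the comparison only to set a regret budget. It then shares the rounds among all the base algorithms whose estimated regret is within the budget. The regret estimates are in the style of regret balancing \citep{abbasi2020,pacchiano2024}.

\begin{algorithm}[h]
\caption{Balancing with a screened budget}\label{alg:master}
\begin{algorithmic}
\Require profile $\gamma$, schedule $(J_t)$.
\For{$t\ge1$}
\State Write $n_i=n(i,t-1)$. All indices below range over $\{1,\dots,J_t\}$.
\If{$n_i<m_t$ for some $i$}
\State Follow such an $i$. Call this round \emph{forced}.
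\Else
\State Screen: $S_t\gets\{i:\Yb(i,m_t)\ge\max_l\Yb(l,m_t)-\varepsilon_t\}$.
\State Set the budget: $\widehat\gamma_t\gets\max_{i\in S_t}\gamma_i$ and $B_t\gets\varepsilon_t^2\,t^{1-\widehat\gamma_t}$.
\State Bound the optimal value from below: $L_t\gets\max_l\bigl(\Yb(l,n_l)-w_t/\sqrt{n_l}\bigr)$.
\State Estimate regrets: $D_i\gets n_i\bigl(L_t-\Yb(i,n_i)\bigr)-w_t\sqrt{n_i}$.
\State Among the $i$ with $D_i\le B_t$, follow one with the smallest $n_i$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The last step is well defined, since an index attaining $L_t$ has $D_i<0$. The master reads only rewards, and it does not use the order $\preceq$.

\section{Regret guarantees and their optimality}\label{sec:guarantees}

We start with a bound that holds instance by instance.

\begin{theorem}[Regret of the master]\label{thm:upper}
On every instance, algorithm \ref{alg:master} has $\Reg(T)=o(T)$. Moreover, let $j,k\in\J$, possibly equal, and let $y\in[\beta_k,1)$. Suppose that, for all large $t$,
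\begin{equation}\label{eq:sep}
\Delta_i>2\varepsilon_t\quad\text{for every $i\le J_t$ with $\gamma_i>y$.}
\end{equation}
Then $\Reg(T)=\Ot\bigl(T^{1-\gamma_j}+T^{1-\Phi(\beta_k,y)}\bigr)$.
\end{theorem}

Condition \eqref{eq:sep} holds in particular if the gaps of the $i$ with $\gamma_i>y$ are bounded away from zero. The following notion describes when the design ensures this. For $x\in(0,1/2]$ and $m\ge1$, let
\[
F(x):=\{i:\beta_i>x\},\qquad
F_m(x):=\{i\in F(x):\text{there is no } l\in F(x)\text{ with } l\le m\text{ and } i\preceq l\}.
\]
The sets $F_m(x)$ decrease with $m$. We say that $F(x)$ is \emph{finitely covered} if $F_m(x)=\emptyset$ for some $m$. The \emph{tail exponent} of a profile is
\[
\gamma^\infty(x):=\lim_{m\to\infty}\ \sup_{i\in F_m(x)}\gamma_i,\qquad\text{with }\sup\emptyset:=0.
\]
We write $\beta^\infty(x)$ for the tail exponent of the profile $\beta=(\beta_j)$. Finally, let $\mathcal B$ be the set of suprema of nonempty subsets of $\{\beta_1,\beta_2,\dots\}$. Our main result is the following.

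\begin{theorem}[What can be attained]\label{thm:main}
Consider any design.
\begin{enumerate}
\item[(i)] A profile $\gamma$ is attainable if and only if
\begin{equation}\label{eq:cond}
\gamma_j\le\Phi\bigl(x,\gamma^\infty(x)\bigr)\qquad\text{for all $j$ and all }x\in[\beta_j,1/2].
\end{equation}
\item[(ii)] The price of the design is $\displaystyle\sup_{x\in\mathcal B}x\,\bigl(\beta^\infty(x)-x\bigr)_+$, and the infimum defining it is attained.
\item[(iii)] A rate-adaptive master exists if and only if the price is zero and $F(\beta_j)$ is finitely covered for every $j$.
\item[(iv)] If some $F(\beta_j)$ is not finitely covered, there is no function $h(T)=T^{o(1)}$ for which a master guarantees $\Reg(T)=O(h(T)\,T^{1-\beta_l})$ on every instance and for every $l\in\J$.
\end{enumerate}
Algorithm \ref{alg:master}, run with the relevant profile and any schedule, achieves the positive statements. The negative statements hold with two actions and rewards in $[0,1]$, even for a master that knows the horizon, the context law, the policy classes and the code of the base algorithms, and that chooses its actions freely.
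\end{theorem}

\begin{corollary}[No known inclusions]\label{cor:unordered}
Suppose that $\preceq$ is equality. A rate-adaptive master exists if and only if $\{i:\beta_i>\beta_j\}$ is finite for every $j$. A profile is attainable if and only if $\gamma_j\le\Phi(\beta_j,\limsup_i\gamma_i)$ for every $j$. The price is $\sup_j\beta_j(\limsup_i\beta_i-\beta_j)_+$.
\end{corollary}

\begin{proof}
Let $\bar\gamma=\limsup_i\gamma_i$. If $\bar\gamma>x$, then $\gamma^\infty(x)=\bar\gamma$, because $\gamma_i>x$ implies $i\in F(x)$. If $\bar\gamma\le x$, then both $\Phi(x,\gamma^\infty(x))$ and $\Phi(x,\bar\gamma)$ are at least $x$. So we may replace $\gamma^\infty(x)$ by $\bar\gamma$ in \eqref{eq:cond}, and $x=\beta_j$ is then the binding case. The same replacement in (ii), with continuity in $x$, gives the price. Finally, finitely covered now means finite. If every $F(\beta_j)$ is finite, so is $F(x)$ for every $x\in\mathcal B$, and the price is zero.
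\end{proof}

\begin{remark}
The price never exceeds $\max_xx(1/2-x)=1/16$. This value is reached by infinitely many $\sqrt T$ learners together with one $T^{3/4}$ learner.
\end{remark}

\begin{remark}
The impossibility is not due to letting the constants of assumption \ref{ass:conc} depend on $j$. In corollary \ref{cor:unordered}, the hard collection can be given constants common to all $j$; see the end of appendix \ref{app:main}.
\end{remark}

\subsection{Comments on the nature of the result: how rare is failure?}\label{sec:rare}

Whatever the design, failure can be confined to instances in which $\V^*$ is approximated extremely well, but not exactly, by infinitely many of the $\V_i^*$.

\begin{corollary}\label{cor:cover}
Fix a design and positive numbers $\delta_1,\delta_2,\dots$. There is a schedule for which algorithm \ref{alg:master}, with $\gamma=\beta$, is rate-adaptive on every instance in which $0<\Delta_i<\delta_i$ holds for only finitely many $i$. Consequently, for any distribution over instances under which the gaps are measurable, some master is rate-adaptive on almost every instance.
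\end{corollary}

\begin{proof}
Let $J_t$ grow so slowly that $2\varepsilon_t<\min_{i\le J_t}\delta_i$ for all large $t$. On an instance as in the statement, every suboptimal $i\le J_t$ then has $\Delta_i>2\varepsilon_t$ for all large $t$. If $\J\ne\emptyset$, condition \eqref{eq:sep} thus holds with $y=\beta(1)$. Given $j\in\J$, there is $k\in\J$ with $\Phi(\beta_k,\beta(1))\ge\beta_j$. Indeed, we take $\beta_k=\beta(1)$ if the supremum is attained; otherwise $\beta_j<\beta(1)$, and we take $\beta_k$ close to $\beta(1)$. Theorem \ref{thm:upper} gives the first claim. For the second, choose $\delta_i$ so that $0<\Delta_i<\delta_i$ has probability at most $2^{-i}$, and apply the Borel--Cantelli lemma.
\end{proof}

The device of admitting hypotheses slowly and giving up a null set is due to \citet{cover1973}, who used it to decide whether a mean is rational. The exceptional set can nevertheless be topologically large. In the family of the next section, a master that is fast on a countable dense set of environments fails on a dense $G_\delta$ set.

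\section{A hard family of environments and its base algorithms}\label{sec:hard}

Fix $x\in(0,1/2)$. For $k\ge1$, let
\[
p_k:=(2^x-1)2^{-xk},\qquad d_k:=\lceil2^{(1-x)k}\rceil,
\]
so that $\sum_{k>q}p_k=2^{-xq}$ for all integers $q\ge0$. A context is a pair $(k,u)$, where the \emph{level} $k$ is drawn with probability $p_k$ and $u$ is uniform on $\mathbb F_2^{d_k}$. The environments $\Env_\omega$ are indexed by the compact metrizable space
\[
\Omega:=\prod_{k\ge1}\bigl(\mathbb F_2^{d_k}\cup\{*\}\bigr).
\]
Action 1 always pays $3/4$. At the context $(k,u)$, action 2 pays an independent fair bit if $\omega_k=*$, and pays the parity $\langle\omega_k,u\rangle\in\{0,1\}$ otherwise. The optimal policy $\pi_\omega$ takes action 2 exactly when $\omega_k\ne*$ and $\langle\omega_k,u\rangle=1$. Each deviation from it costs at least $1/4$ in mean reward. We call $\omega$ \emph{finite} if $\omega_k=*$ for all large $k$. The finite $\omega$ form a countable dense subset of $\Omega$.

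The base algorithms are assembled from Exp4-IX \citep{neu2015}. We state their guarantees with the norm $\|Z\|_{\psi_1}:=\inf\{c>0:E e^{|Z|/c}\le2\}$. By Markov's inequality, a bound $\|\CondReg(n)\|_{\psi_1}\le Cn^{1-b}$ for all $n$ gives assumption \ref{ass:conc} with $\kappa_j=1$, for every exponent $\beta_j\le b$.

\begin{lemma}[Finite classes]\label{lem:finite}
There is a universal $C$ such that, for any list of $N\ge2$ two-action policies, some algorithm over their convex hull satisfies $\|\CondReg(n)\|_{\psi_1}\le C\sqrt{n\log N}$ for all $n$, in every environment with rewards in $[0,1]$.
\end{lemma}

Let $\mathcal P_k$ be the set of the $2^{d_k}$ rules ``take action 2 if and only if $\langle v,u\rangle=1$'', for $v\in\mathbb F_2^{d_k}$. Let $\Pi$ be the class of policies that use a mixture of rules from $\mathcal P_k$ on each level $k$. It is convex and contains every $\pi_\omega$.

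\begin{lemma}[The large class]\label{lem:large}
Some algorithm over $\Pi$ satisfies $\|\CondReg(n)\|_{\psi_1}\le C_xn^{1-x}$ for all $n$, in every environment with the above context law and rewards in $[0,1]$.
\end{lemma}

Thus regret $O(T^{1-x})$ is achievable on all of $\Omega$. The next result says that this is lost as soon as one asks for a polynomially better rate on each finite $\omega$, with no uniformity whatsoever. Write $\Reg_\omega(T)$ for the pseudo-regret in $\Env_\omega$ with respect to $\pi_\omega$.

\begin{proposition}[Lower bound in a fixed environment]\label{prop:lower}
Consider any CB algorithm, possibly given the horizon. Suppose that, for each finite $\omega$, there is $a_\omega\in(x,1)$ with $\Reg_\omega(T)=O(T^{1-a_\omega})$. Let $f$ be a positive function such that
\[
\limsup_{T\to\infty}\frac{\log f(T)}{\log T}<1-\Phi(x,a_\omega)\qquad\text{for every finite }\omega.
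\]
Then the set of $\omega\in\Omega$ for which $\Reg_\omega(T)>f(T)$ for infinitely many $T$ is a dense $G_\delta$. In particular, it is not empty.
\end{proposition}

An algorithm with small regret in a finite environment rarely tries action 2 on a deep level, and a few trials cannot tell a random parity from noise. Hiding a profitable policy behind costly exploration is also the principle of \citet{marinov2021}. The passage from one horizon to infinitely many is in the tradition of individual lower bounds \citep{antos1998} and of topological obstructions to testing \citep{dembo1994}. The shape of the statement was suggested by a theorem of \citet{gold1967}: a class made of all finite languages and one infinite language cannot be identified from positive examples.

\section{Examples}\label{sec:examples}

\paragraph{A sieve.} If $\Pi_1\subseteq\Pi_2\subseteq\cdots$, the exponents are nonincreasing and $F(x)$ is finite for every $x\in\mathcal B$. Algorithm \ref{alg:master} is rate-adaptive.

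\paragraph{A parametric sieve and one nonparametric class.} Let all the classes of the sieve have exponent $1/2$. Add a class $\Pi_0$ that contains them, with exponent $1/3$, as for $\varepsilon$-greedy. Condition \eqref{eq:cond} becomes
\[
2\gamma_0+\limsup_i\gamma_i\le1.
\]
If the master keeps the rate $\sqrt T$ on the whole sieve, its best rate on $\Pi_0$ is $T^{3/4}$. If it keeps $T^{2/3}$ on $\Pi_0$, it can keep $\sqrt T$ on any finite part of the sieve, but it must accept $\limsup_i\gamma_i\le1/3$. The price is $\frac13(\frac12-\frac13)=\frac1{18}$.

\paragraph{Smoothness and radius.} Index the classes by a smoothness $s>0$ and a radius $r$, ordered as smoothness balls are: $(s,r)\preceq(s',r')$ if $s\ge s'$ and $r\le r'$. Let the exponent be a continuous, strictly increasing function $b(s)$.
\begin{itemize}
\item With $s$ fixed and $r\in\mathbb N$, no class is faster than another, and rate adaptivity is possible.
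\item With $r$ fixed and $s\in\mathbb N$, the class of smoothness $s+1$ covers $F(b(s))$, and $F(\sup b)$ is empty. Rate adaptivity is possible, although every class has infinitely many faster ones.
\item With $r$ fixed and $s$ ranging over the positive rationals, $\beta^\infty(x)\le x$ on $\mathcal B$ by continuity, but no $F(b(s))$ is finitely covered. The loss is a factor $T^{o(1)}$, and by theorem \ref{thm:main}(iv) no single subpolynomial function bounds it.
\item With two values $s_1<s_2$ and $r\in\mathbb N$, we have $\beta^\infty(b(s_1))=b(s_2)$. The price is $b(s_1)(b(s_2)-b(s_1))>0$.
\end{itemize}
The positive statements apply to any classes with these inclusions and exponents. The negative ones say that the inclusions and exponents alone do not permit more. They do not exclude a method that exploits the geometry of a particular family of balls.

\section{Discussion}

For a finite collection, the suboptimal fast models have gaps bounded away from zero, so they are eventually recognized and stop constraining the master. For an infinite collection, the tail exponent measures what may never be recognized, and it determines the attainable regret exponents exactly.

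The results are asymptotic. As for EnsBFC, the constants in the upper bounds depend on the gaps, and the slow schedules of corollary \ref{cor:cover} make them large. The lower bounds hold along an infinite sequence of horizons, which may be sparse. We have also kept the restriction $\beta_j\le1/2$. For faster base algorithms, the reward noise exceeds their regret, and we do not know the price.

\section*{Broader Impact}

This work is theoretical. It cautions that guarantees proved for a fixed list of candidate algorithms need not carry over to a system that keeps adding candidates.

\appendix

\section{Proof of theorem \ref{thm:upper}}

Let $R(i,n):=n\Delta_i+\CondReg(i,n)$. Its increments in $n$ lie in $[0,1]$, and by the tower property
\[
\Reg(T)=E\Bigl[\sum_{i\le J_T}R(i,n(i,T))\Bigr].
\]
Fix two indices $j$ and $k$. We do not suppose them optimal until step 5.

\paragraph{Step 1: good events.} Let $\Lambda_t=C(1+\log t)^C$. Let $G_t$ be the event that, for all $1\le n\le t$,
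\begin{align}
\bigl|\Yb(i,n)-\V^*+R(i,n)/n\bigr|&\le w_t/\sqrt n&&\text{for all }i\le J_t,\label{eq:noise}\\
\CondReg(l,n)&\le\Lambda_tn^{1-\beta_l}&&\text{for }l\in\{j,k\}.\label{eq:base}
\end{align}
By assumption \ref{ass:noise} and the Azuma--Hoeffding inequality, \eqref{eq:noise} fails with probability at most $2J_tt\,e^{-w_t^2/2}\le t^{-2}$. By assumption \ref{ass:conc} and a union bound, we can choose $C$ so that \eqref{eq:base} fails with probability at most $t^{-2}$, and so that $\Lambda_t\ge\max(w_t,\varepsilon_t^{-2})$. Hence $P[G_t^c]\le2t^{-2}$.

From now on, $t$ is large enough that $j,k\le J_t$ and $3\Lambda_tm_t^{-\beta_l}\le\varepsilon_t$ for $l\in\{j,k\}$. This is a deterministic condition.

\paragraph{Step 2: one unforced round.} Suppose that round $t$ is not forced, that $G_t$ holds, and that the master follows $i$. By \eqref{eq:noise}, $L_t\le\V^*$, and therefore
\begin{equation}\label{eq:D}
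D_l\le R(l,n_l)\qquad\text{for all }l\le J_t.
\end{equation}
Using the index $k$ in the definition of $L_t$, and $\beta_k\le1/2$, we get
\[
\V^*-L_t\le R(k,n_k)/n_k+2w_t/\sqrt{n_k}\le\Delta_k+3\Lambda_tn_k^{-\beta_k}.
\]
Again by \eqref{eq:noise}, $R(i,n_i)\le D_i+n_i(\V^*-L_t)+2w_t\sqrt{n_i}$. Since $D_i\le B_t$,
\begin{equation}\label{eq:round}
R(i,n_i)\le B_t+2w_t\sqrt t+n_i\bigl(\Delta_k+3\Lambda_tn_k^{-\beta_k}\bigr).
\end{equation}

\paragraph{Step 3: reduction to last rounds.} The event $G=\bigcap_{\sqrt T\le t\le T}G_t$ fails with probability $O(T^{-1/2})$, so its complement contributes $O(\sqrt T)$ to $\Reg(T)$. For each $i$ that is followed by time $T$, let $t_i\le T$ be the last round at which this happens. If $t_i<\sqrt T$ or $t_i$ is forced, then $R(i,n(i,T))\le n(i,T)\le\max(\sqrt T,m_T)$. Such indices contribute $\Ot(\sqrt T)$ in total. For the others,
\[
R(i,n(i,T))\le1+R(i,n(i,t_i-1)),
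\]
and on $G$, for large $T$, the last term obeys \eqref{eq:round} at $t=t_i$.

\paragraph{Step 4: consistency.} At an unforced round, $n_k\ge m_t$. So the right-hand side of \eqref{eq:round} is at most $t\varepsilon_t^2+2w_t\sqrt t+n_i(\Delta_k+\varepsilon_t)$. For $\sqrt T\le t\le T$, we have $\varepsilon_t\le2\varepsilon_T$. We sum over $i\le J_T\le1/\varepsilon_T$ and use $\sum_in(i,T)=T$, which gives $\Reg(T)\le T\Delta_k+o(T)$. Since $k$ is arbitrary and $\inf_k\Delta_k=0$, we obtain $\Reg(T)=o(T)$.

\paragraph{Step 5: the budget.} Now let $j,k\in\J$, and let $t$ be an unforced round at which $G_t$ and \eqref{eq:sep} hold. By \eqref{eq:noise} and \eqref{eq:base},
\[
\Yb(j,m_t)\ge\V^*-\tfrac23\varepsilon_t,\qquad \Yb(i,m_t)\le\V^*-\Delta_i+\tfrac13\varepsilon_t\quad\text{for all }i\le J_t.
\]
The second inequality uses only $R(i,n)\ge n\Delta_i$, so it does not involve the constants of $\mathcal{A}(i)$. It follows that $j\in S_t$, and that every $i\in S_t$ has $\Delta_i\le2\varepsilon_t$. By \eqref{eq:sep}, $\gamma_j\le\widehat\gamma_t\le y$. Thus
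\begin{equation}\label{eq:budget}
t^{1-y}/\Lambda_t\le B_t\le t^{1-\gamma_j}.
\end{equation}

\paragraph{Step 6: the rate.} Write $\phi=\Phi(\beta_k,y)$, and note that $\phi\le\beta_k\le1/2$. Let $i$ be the index followed at round $t$. There are two cases.

\emph{Case 1: $D_k\le B_t$.} The selection rule gives $n_i\le n_k$, so $n_in_k^{-\beta_k}\le t^{1-\beta_k}\le t^{1-\phi}$.

\emph{Case 2: $D_k>B_t$.} By \eqref{eq:D}, \eqref{eq:base} and \eqref{eq:budget}, $n_k^{1-\beta_k}\ge t^{1-y}/\Lambda_t^2$. Raising this to the power $\beta_k/(1-\beta_k)\le1$ gives $n_in_k^{-\beta_k}\le\Lambda_t^2t^{1-\phi}$.

In both cases, \eqref{eq:round} with $\Delta_k=0$ yields $R(i,n_i)\le t^{1-\gamma_j}+5\Lambda_t^3t^{1-\phi}$. By step 3,
\[
\Reg(T)\le J_T\bigl(1+T^{1-\gamma_j}+5\Lambda_T^3T^{1-\phi}\bigr)+\Ot(\sqrt T),
\]
which is the claim. \qed

\section{Proof of theorem \ref{thm:main}}\label{app:main}

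We first place the family of section \ref{sec:hard} inside an arbitrary design. Let $\omega^1,\omega^2,\dots$ enumerate the finite elements of $\Omega$.

\begin{lemma}\label{lem:embed}
Let $x\in(0,1/2)$, and let $i_m\in F_m(x)$ for each $m\ge1$. There are policy classes and base algorithms, not depending on $\omega$, that form an instance of the design with every $\Env_\omega$, and such that
\begin{enumerate}
\item[(a)] every $j$ with $\beta_j\le x$ is optimal in every $\Env_\omega$,
\item[(b)] $i_m$ is optimal in $\Env_{\omega^m}$.
\end{enumerate}
In both cases the optimal value is that of the optimal policy of the environment.
\end{lemma}

\begin{proof}
For $j\notin F(x)$, take $\Pi_j=\Pi$ with the algorithm of lemma \ref{lem:large}. For $i\in F(x)$, let $\Pi_i$ be the convex hull of the constant policy ``action 1'' and of the $\pi_{\omega^m}$ with $i_m\preceq i$. By the definition of $F_m(x)$, $i_m\preceq i$ forces $m<i$, so the list is finite. We use the algorithm of lemma \ref{lem:finite}, or the fixed policy if the list has only one member.

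Assumption \ref{ass:conc} follows from the two lemmas, and assumption \ref{ass:noise} from the boundedness of the rewards. To check the inclusions, let $i\preceq l$. If $l\notin F(x)$, then $\Pi_i\subseteq\Pi=\Pi_l$. If $l\in F(x)$, then $i\in F(x)$ because $\beta_i\ge\beta_l$, and $\Pi_i\subseteq\Pi_l$ by transitivity. Finally, (a) holds because $\pi_\omega\in\Pi$, and (b) because $\pi_{\omega^m}\in\Pi_{i_m}$.
\end{proof}

Since this collection does not depend on $\omega$, a master with full knowledge of it is just a CB algorithm, and proposition \ref{prop:lower} applies to it.

\begin{proof}[Proof of (i), sufficiency]
Assume \eqref{eq:cond}, and consider an instance with some $j\in\J$. Let $x=\beta(1)$. Every member of $F(x)$ has a positive gap. Given $\eta\in(0,1/2)$, choose $m$ such that $\gamma_i\le\gamma^\infty(x)+\eta$ on $F_m(x)$, and set $y=\max(x,\gamma^\infty(x)+\eta)$.

If $\gamma_i>y$, then $i\in F(x)\setminus F_m(x)$. So $\Pi_i\subseteq\Pi_l$, and hence $\Delta_i\ge\Delta_l$, for one of the finitely many $l\in F(x)$ with $l\le m$. These gaps are bounded away from zero, and \eqref{eq:sep} holds. By theorem \ref{thm:upper}, $\Reg(T)=\Ot(T^{1-\gamma_j}+T^{1-\Phi(\beta_k,y)})$ for every $k\in\J$. As $\beta_k\to x$ and $\eta\to0$,
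\[
\Phi(\beta_k,y)\to\min\bigl\{x,\Phi(x,\gamma^\infty(x))\bigr\}\ge\gamma_j.
\]
Hence $\Reg(T)\le T^{1-\gamma_j+o(1)}$.
\end{proof}

\begin{proof}[Proof of (i), necessity]
Suppose that $\gamma_j>\Phi(x,\gamma^\infty(x))$ for some $x\in[\beta_j,1/2]$. Since $\gamma_j\le x$, this forces $\gamma^\infty(x)>x$, and in particular $x<1/2$. Choose $a\in(x,\gamma^\infty(x))$ and $c$ with $\Phi(x,a)<c<\gamma_j$. Each $F_m(x)$ contains an index $i_m$ with $\gamma_{i_m}>a$. Apply lemma \ref{lem:embed} with these indices.

By (b), a master attaining $\gamma$ has $\Reg_\omega(T)=O(T^{1-a})$ for every finite $\omega$. Proposition \ref{prop:lower} with $f(T)=T^{1-c}$ gives an $\omega$ with $\Reg_\omega(T)>T^{1-c}$ infinitely often. By (a), $j$ is optimal in $\Env_\omega$, so this contradicts $\Reg_\omega(T)\le T^{1-\gamma_j+o(1)}$.
\end{proof}

\begin{proof}[Proof of (ii)]
For $\gamma_j=(\beta_j-\delta)_+$, we have $\gamma^\infty=(\beta^\infty-\delta)_+$. We claim that \eqref{eq:cond} is equivalent to
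\begin{equation}\label{eq:price}
(x-\delta)_+\le\Phi\bigl(x,(\beta^\infty(x)-\delta)_+\bigr)\qquad\text{for all }x\in\mathcal B.
\end{equation}
To get \eqref{eq:price} from \eqref{eq:cond}, take the supremum over the $j$ with $\beta_j\le x$. Conversely, given $x\ge\beta_j$, let $x'=\sup\{\beta_i:\beta_i\le x\}\in\mathcal B$. Then $\beta_j\le x'\le x$ and $F(x')=F(x)$. As $\Phi$ increases in its first argument, \eqref{eq:price} at $x'$ gives \eqref{eq:cond} at $x$.

It remains to see that the inequality in \eqref{eq:price} is equivalent to $\delta\ge x(\beta^\infty(x)-x)$. If $x\le\delta$ or $\beta^\infty(x)\le x$, both hold. Otherwise it reads
\[
(x-\delta)(1-x)\le x(1-\beta^\infty(x)+\delta),
\]
which simplifies to $\delta\ge x(\beta^\infty(x)-x)$.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $x=\beta_j$, with $F(x)$ not finitely covered. Then $x<1/2$, and we can apply lemma \ref{lem:embed} with any $i_m\in F_m(x)$. By (b), a master with the stated guarantee has $\Reg_{\omega^m}(T)=O(T^{1-a})$ for every $a\in(x,\beta_{i_m})$. For each such $a$, we have $1-x<1-\Phi(x,a)$. So proposition \ref{prop:lower} applies with $f(T)=h(T)\,T^{1-x}(1+\log T)$. It yields an $\omega$ for which $\Reg_\omega(T)$ is not $O(h(T)T^{1-\beta_j})$, although $j$ is optimal by (a).
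\end{proof}

\begin{proof}[Proof of (iii)]
A rate-adaptive master attains the profile $\beta$, so the price is zero. It also has the guarantee described in (iv) with $h(T)=\exp\sqrt{\log T}$, so every $F(\beta_j)$ is finitely covered.

Conversely, assume both conditions, and run algorithm \ref{alg:master} with $\gamma=\beta$. Its regret is $o(T)$. Suppose that $\J\ne\emptyset$. If $\beta(1)=\beta_k$ for some $k\in\J$, then $F(\beta_k)$ consists of suboptimal indices and is finitely covered, so its gaps are bounded away from zero. Theorem \ref{thm:upper} with $j=k$ and $y=\beta_k$ gives $\Reg(T)=\Ot(T^{1-\beta(1)})$. Otherwise, for each $j\in\J$, there is $l\in\J$ with $\beta_l>\beta_j$. The profile $\beta$ satisfies \eqref{eq:cond} by the proof of (ii). The proof of (i) then gives $\Reg(T)\le T^{1-\beta_l+o(1)}=O(T^{1-\beta_j})$.
\end{proof}

When $\preceq$ is equality, $F_m(x)=\{i\in F(x):i>m\}$, so the indices $i_m$ in the proofs above can be chosen distinct. Each fast class in lemma \ref{lem:embed} is then generated by at most two policies, and assumption \ref{ass:conc} holds with constants that do not depend on $j$.

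\section{Proof of proposition \ref{prop:lower}}

We start with a statement about a single horizon.

\begin{lemma}\label{lem:onestep}
Let $\omega$ be finite, let $a\in(x,1)$, and suppose that $\Reg_\omega(T)=O(T^{1-a})$. For every large $T$, there is $\omega'\in\Omega$ that differs from $\omega$ in a single coordinate $k(T)$, with $k(T)\to\infty$, and such that $\Reg_{\omega'}(T)\ge T^{1-\Phi(x,a)-o(1)}$.
\end{lemma}

\begin{proof}
Let $k=k(T)$ be the least level with $d_k\ge T^{1-a}(\log T)^2$, and let $r=\lfloor d_k/(2\log_2(T+1))\rfloor$. Then $k\to\infty$, so $\omega_k=*$ for large $T$. Since $d_k\le2d_{k-1}$ and $p_k\asymp d_k^{-x/(1-x)}$,
\[
r\asymp T^{1-a}\log T,\qquad Tp_k=T^{1-\Phi(x,a)-o(1)}.
\]
As $\Phi(x,a)<x<a$, we have $r=o(Tp_k)$.

For $v\in\mathbb F_2^{d_k}$, let $\omega[v]$ be $\omega$ with its $k$-th coordinate replaced by $v$. Let $P$ and $P_v$ be the laws of the transcript (contexts, actions and rewards) of the first $T$ rounds in $\Env_\omega$ and $\Env_{\omega[v]}$. Let $Q$ be the joint law of a uniform $v$ and of a transcript drawn from $P_v$. A \emph{probe} is a round at level $k$ in which action 2 is taken. Let $N$ be the number of probes.

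\emph{There are few probes under $P$.} Each probe costs $1/4$ in $\Env_\omega$. So $E_P[N]\le4\Reg_\omega(T)=o(r)$, and $P[N\le r]\to1$.

\emph{Few probes carry no information.} Let $H$ be the event that, for every set of at most $r$ rounds at level $k$, the vectors $u$ of these rounds are linearly independent. If $H$ fails, some nonempty set of at most $r$ rounds lies at level $k$ and has vectors summing to zero. There are at most $(T+1)^r$ such sets of rounds, and each has this property with probability at most $2^{-d_k}$. Hence $P[H^c]\le2^{-d_k/2}\to0$.

Transcripts are discrete, and only the rewards of probes have different laws under $P$ and $P_v$. Thus, for every transcript $z$,
\[
P_v(z)=P(z)\cdot2^{N}\cdot\mathbf 1\{\text{every probe of $z$, at a context $(k,u)$, has reward }\langle v,u\rangle\}.
\]
If $z\in H\cap\{N\le r\}$ and $P(z)>0$, the indicator imposes $N$ independent linear equations on $v$, so its average over $v$ is $2^{-N}$. Therefore
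\[
Q[N\le r]\ge Q[H\cap\{N\le r\}]=P[H\cap\{N\le r\}]\to1.
\]

\emph{Few probes mean large regret under $Q$.} Let $M$ be the number of rounds at level $k$ with $\langle v,u\rangle=1$. Given any $v\ne0$, $M$ is binomial with parameters $T$ and $p_k/2$. Since $Q[v=0]\to0$ and $Tp_k\to\infty$, Chebyshev's inequality gives $Q[M\ge Tp_k/4]\to1$. The algorithm deviates from $\pi_{\omega[v]}$ in at least $M-N$ rounds. For large $T$, this number is at least $Tp_k/8$ with $Q$-probability at least $1/2$. So the average of $\Reg_{\omega[v]}(T)$ over $v$ is at least $Tp_k/64$, and some $v$ reaches this bound.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:lower}]
For fixed $T$, the map $\omega\mapsto\Reg_\omega(T)$ is continuous. Indeed, $\Reg_\omega(T)$ is the expected sum over rounds of the difference between the best mean reward at the current context and that of the chosen action, and this sum lies in $[0,T]$. If $\omega$ and $\omega'$ agree in their first $q$ coordinates, we can couple the two runs so that the sums coincide unless a level above $q$ appears. So the two regrets differ by at most $T^22^{-xq}$.

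It follows that
\[
U_n:=\{\omega:\Reg_\omega(T)>f(T)\text{ for some }T\ge n\}
\]
is open for each $n$. By lemma \ref{lem:onestep} and the hypothesis on $f$, every finite $\omega$ is a limit of points of $U_n$. The finite $\omega$ are dense, so $U_n$ is dense. By Baire's theorem, $\bigcap_nU_n$ is a dense $G_\delta$.
\end{proof}

\section{Proofs of the regret bounds for the base algorithms}

\begin{proof}[Proof of lemma \ref{lem:finite}]
We use theorem 2 of \citet{neu2015}. Consider $N$ experts, $K$ actions, losses in $[0,1]$ and a horizon $n$. Run Exp4-IX with learning rate $\sqrt{2\log N/(Kn)}$, and with implicit exploration parameter equal to half of it. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$, its realized regret against the best expert is at most
\[
2\sqrt{2Kn\log N}+\bigl(\sqrt{2Kn/\log N}+1\bigr)\log(2/\delta).
\]
The tuning does not depend on $\delta$, and at each round the algorithm plays a mixture of the experts determined by the past.

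Take $K=2$, and let each loss be one minus the reward. The conditional regret is nonnegative. It differs from the realized regret against a listed policy of highest value by a martingale with bounded increments. By the display and the Azuma--Hoeffding inequality, its $\psi_1$ norm is at most a universal constant times $\sqrt{n\log N}$.

To remove the dependence on the horizon, restart the algorithm on blocks of lengths $1,2,4,\dots$. Conditional regret has nonnegative increments, so $\CondReg(n)$ is at most the sum of the conditional regrets of the full blocks of length at most $n$. The triangle inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:large}]
For each $k$, run a copy of the algorithm of lemma \ref{lem:finite} with the list $\mathcal P_k$, on the rounds at level $k$ only. This copy faces the environment conditioned on level $k$. Let $R_k(m)$ be its conditional regret after $m$ of its own rounds, so that $\|R_k(m)\|_{\psi_1}\le C\sqrt{md_k}$. We shall use the fact that $Ee^Z\le1$ implies $\|Z_+\|_{\psi_1}\le1$.

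Let $\xi_s\in[0,1]$ be the increment of conditional regret of the copy called at round $s$, and let $\bar\xi_s$ be its expectation given the first $s-1$ rounds. Since $\Pi$ is a product over levels, $\CondReg(n)=\sum_{s\le n}\bar\xi_s$. The inequality $e^{-\xi}\le1-\xi/2$ on $[0,1]$ shows that the conditional expectation of $e^{-\xi_s}$ is at most $e^{-\bar\xi_s/2}$. Hence $E\exp(\CondReg(n)/2-\sum_{s\le n}\xi_s)\le1$, and
\[
\|\CondReg(n)\|_{\psi_1}\le2+2\Bigl\|\sum_{s\le n}\xi_s\Bigr\|_{\psi_1}.
\]

Let $q=\lfloor\log_2n\rfloor$. Among the first $n$ rounds, let $N_k$ count those at level $k$, and let $N'$ count those at levels above $q$. With $\mu_k=\lceil2np_k\rceil$ and $\mu'=2n2^{-xq}$,
\[
\sum_{s\le n}\xi_s\le\sum_{k\le q}\bigl(R_k(\mu_k)+(N_k-\mu_k)_+\bigr)+\mu'+(N'-\mu')_+.
\]
A binomial variable $W$ with mean $\lambda$ satisfies $Ee^{W-2\lambda}\le e^{(e-3)\lambda}\le1$, so each positive part has norm at most $1$. Moreover, $\mu'=O(n^{1-x})$, and $\mu_kd_k=O(n2^{(1-2x)k})$ for $k\le q$. Since $x<1/2$,
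\[
\Bigl\|\sum_{s\le n}\xi_s\Bigr\|_{\psi_1}=O\Bigl(\sqrt n\sum_{k\le q}2^{(1/2-x)k}+q+n^{1-x}\Bigr)=O(n^{1-x}),
\]
with constants depending only on $x$.
\end{proof}

\end{document}
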